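# Nearly Optimal Differentially Private Prices for Budget Limited Crowdsourcing with Subadditive Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform with a limited budget offers prices to $m$ users and hires those who accept. We ask how much revenue it must lose when the prices are differentially private in the users' costs and the tasks are heterogeneous. We assume that the revenue function is public, monotone and subadditive, and that no single cost exceeds the budget. For $\epsilon\le1$ and $\delta=e^{-\ln^3m}$, we design an $(\epsilon,\delta)$-differentially private mechanism with approximation ratio $O(\epsilon^{-1}\log^3m)$. It is universally truthful, individually rational and always within budget. It needs no large-market assumption, but it takes exponential time. We then show that all three logarithms are needed. For $m^{-\kappa}\le\epsilon\le1$, with $\kappa>0$ an absolute constant, and $\delta\le1/m$, there is an XOS revenue function on which all budget-feasible private prices have ratio $\Omega\big(\epsilon^{-1}\log^3m/\log^2(\epsilon^{-1}\log m)\big)$, even without truthfulness. The upper bound rests on a general theorem about privately simulating hiring lotteries for set functions with bounded marginal values.

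## 1 Introduction

A Mobile Crowdsourcing (MC) platform has to learn about its users' costs in order to spend its budget well. These costs may reflect a user's location or habits, and the prices computed from them can expose this information. One would therefore like a mechanism that is truthful, budget-feasible and differentially private, and still earns a good share of the optimal revenue.

Han, Liu, Tang, Xiao and Luo [1] formulated this problem and studied it for tasks of identical value. There the revenue is the number of hired users, and the platform only has to choose one price privately. The first question they leave open is the extension to heterogeneous tasks.

With heterogeneous tasks, the revenue depends on which users are hired together. The usual general model is a subadditive set function. Without Differential Privacy (DP), constant approximation ratios exist for this whole class [2], [3]. With DP there is a new obstacle. The prices must steer the budget towards users who are cheap and fit together, while hiding whether any particular user is cheap. Known methods for private allocation publish noisy dual variables of a convex program [4]–[6]. They need few coupling constraints compared with the supply, and a subadditive function need not have such a description.

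We show that a polylogarithmic ratio is nevertheless possible, and we determine its exponent. Throughout, the winners are exactly the users who accept their prices, so protecting the prices also protects the payment records of everyone else.

### 1.1 Our Contributions

We assume a public revenue function, costs at most the budget, and $\epsilon\le1$. Running time is unrestricted.

1) We prove a simulation theorem for every set function whose marginal values lie in $[-1,1]$. An $\epsilon$-private public signal matches, up to a small additive error, every independent lottery over the available users that has a given expected size and picks nobody with probability above a small multiple of $\epsilon/\log^2m$ (Theorem 1).

2) For every monotone subadditive revenue function, we give a universally truthful, individually rational and budget-feasible mechanism with $(\epsilon,e^{-\ln^3m})$-private prices and ratio $O(\epsilon^{-1}\log^3m)$ (Theorems 2 and 3). It also works online, if users arrive in random order and the early ones report bids (Theorem 4).

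3) For $\epsilon\ge m^{-\kappa}$ and $\delta\le1/m$, we prove that this ratio is optimal among private price mechanisms up to a factor $O(\log^2(\epsilon^{-1}\log m))$. The lower bound holds for XOS revenue, in large markets, with a known cost distribution and without truthfulness (Theorem 5).

For constant $\epsilon$ and $\delta=1/m$, the optimal ratio is thus $\log^{3-o(1)}m$ for both XOS and subadditive revenue.

Sec. 2 defines the problem. Secs. 3 and 4 give the mechanisms, and Sec. 5 gives the lower bound. Sec. 6 discusses related work and Sec. 7 concludes.

## 2 Problem Formulation

There are users $[m]=\{1,\dots,m\}$, where $m\ge2$, and a budget $W$. User $i$ has a private cost $c_i\in(0,W]$. Hiring a set $S$ yields revenue $v(S)$. The function $v$ is public and monotone, has $v(\emptyset)=0$, and is *subadditive*: $v(S\cup T)\le v(S)+v(T)$. It is *XOS* if it is a maximum of non-negative additive functions. XOS functions are subadditive.

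TABLE 1: Frequently Used Notation

| Notation | Description |
|---|---|
| $x(S)$ | $\sum_{i\in S}x_i$ |
| $x_S$ | The vector $x$ with the coordinates outside $S$ set to zero |
| $v^*$ | $\max_i v(\{i\})$, assumed positive |
| $\mathrm{OPT}(H)$ | $\max\{v(T):T\subseteq H,\ c(T)\le W\}$ |
| $\mathrm{OPT}$ | $\mathrm{OPT}([m])$ |
| $\Lambda$ | $\ln(6m)$ |
| $(t)_+$ | $\max\{t,0\}$ |

### 2.1 Offline Model

All users submit bids $b_i\in(0,W]$ at once.

**Definition 1.** *A price mechanism is a randomized map from the bids to a price profile $\mathbf p\in[0,W]^m$. Its winner set is $\mathcal N=\{i:b_i\le p_i\}$, and each winner $i$ is paid $p_i$. It is budget-feasible if $p(\mathcal N)\le W$ always holds. It has ratio $\rho$ if $\mathbb E\,v(\mathcal N)\ge\mathrm{OPT}/\rho$ for all truthfully reported costs.*

A winner has utility $p_i-c_i$, and everyone else has utility zero. Suppose that, for every outcome of the coins, $p_i$ does not depend on $b_i$. Then bidding $c_i$ is a dominant strategy for every outcome of the coins, and it gives non-negative utility. Such a mechanism is *universally truthful* and *individually rational*.

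**Definition 2.** *A price mechanism is $(\epsilon,\delta)$-differentially private if*
$$\mathbb P\{\mathbf p\in\mathcal P\mid\mathbf b\}\le e^\epsilon\,\mathbb P\{\mathbf p\in\mathcal P\mid\mathbf b'\}+\delta$$
*for all $\mathcal P$ and all bid vectors $\mathbf b,\mathbf b'$ that differ in one entry. For $\delta=0$ we write $\epsilon$-DP.*

The case $\delta=0$ is the privacy notion of [1]. The offline model of [1] also lets the platform choose freely among the accepting users, and that choice is not protected. Definition 1 removes this freedom. The outcomes of all users other than $i$ are then jointly private in $b_i$, which is the billboard principle of [4].

We allow a tiny $\delta$ because of the hard budget. With $\delta=0$, every possible profile would have to be affordable even if all users accepted it.

We use the following standard facts [7], [8], together with composition and post-processing.

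- Adding Laplace noise of scale $\Delta/\epsilon$ to a function of sensitivity $\Delta$ is $\epsilon$-DP.
- If a score $q$ has sensitivity $\Delta$ and $\mu$ is a fixed distribution, then sampling $\omega$ with probability proportional to $\mu(\omega)e^{\epsilon q(\omega)/(2\Delta)}$ is $\epsilon$-DP.
- (Group privacy.) For inputs that differ in $t$ entries, the inequality in Definition 2 holds with $e^{t\epsilon}$ and $te^{t\epsilon}\delta$ in place of $e^\epsilon$ and $\delta$.

### 2.2 Online Model

The platform knows $m$ and $v$, and the users arrive in uniformly random order. An arriving user may be asked for a bid, and her price is fixed before the next arrival. Privacy refers to the arrival order together with the entire price sequence. All probabilities include the random order.

## 3 Mechanism Design for the Offline Model

We first set money aside. Let $B\subseteq[m]$ be a private set of available users. Let $f$ be a public set function with $f(\emptyset)=0$ whose marginal values
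$$D_i(Z)=f(Z\cup\{i\})-f(Z\setminus\{i\})$$
all lie in $[-1,1]$. We assume nothing else about $f$.

For $z\in[0,1]^m$, write $Z\sim z$ if $Z$ contains each $i$ independently with probability $z_i$. Let $F(z)=\mathbb E_{Z\sim z}f(Z)$. Then
$$\partial_iF(z)=\mathbb E_{Z\sim z}D_i(Z),\qquad |F(z)-F(z')|\le\|z-z'\|_1.\tag{1}$$

### 3.1 Short Programs without Considering DP

We describe lotteries by *programs*. A program starts with $u_i=-\ln m$ for every $i\in[m]$ and runs a sequence of instructions of two kinds. Here $\alpha\in(0,1]$ is an accuracy parameter.

- The instruction $\downarrow$ subtracts $\ln2$ from every $u_i$.
- For $Z\subseteq[m]$, the instruction $Z{\uparrow}$ adds $(\alpha/8)D_i(Z)$ to every $u_i$.

The output of a program $\omega$ is the vector $x^\omega$ with $x^\omega_i=e^{u_i}/(1+e^{u_i})$. Running a program requires no knowledge of $B$.

The next lemma says that $O(\log m)$ instructions can match any independent lottery. Each instruction is about as large as one draw from that lottery.

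**Lemma 1.** *Let $\eta\in(0,1]$, let $y\in[0,1]^m$ be supported on $B$, and let $s=\max\{1,y(B)\}$. There is a program with at most $32\Lambda/\alpha^2$ instructions, using only sets with $|Z|\le9\eta s/\alpha$, whose output $x$ satisfies*
$$x(B)\le2s\qquad\text{and}\qquad F(\eta x_B)\ge F(\eta y)-\alpha\eta s.\tag{2}$$

*Proof:* We append instructions until (2) holds, and track the potential
$$\Psi=\sum_{i\in B}\big(\ln(1+e^{u_i})-y_iu_i\big).$$
Each term is non-negative. Initially $\Psi\le1+s\ln m\le s\Lambda$. Adding $t_i$ to each $u_i$ changes $\Psi$ by
$$\sum_{i\in B}\big(\ln(1+x_i(e^{t_i}-1))-y_it_i\big)\le\sum_{i\in B}\big(x_i(e^{t_i}-1)-y_it_i\big).\tag{3}$$

Case 1: $x(B)>2s$. Append $\downarrow$. By (3), the change in $\Psi$ is at most $-x(B)/2+s\ln2\le-s/4$.

Case 2: $x(B)\le2s$ and $F(\eta x_B)<F(\eta y)-\alpha\eta s$. Define
$$G(Z)=\sum_{i\in B}(y_i-x_i)D_i(Z),$$
so that $G(Z)\le3s$ for every $Z$. Draw $\theta$ uniformly from $[0,1]$, and then draw $Z\sim\eta((1-\theta)x_B+\theta y)$. Integrating (1) along this segment gives
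$$\mathbb E\,G(Z)=\frac{F(\eta y)-F(\eta x_B)}{\eta}>\alpha s.$$
Also $\mathbb E|Z|\le3\eta s/2$. Hence some $Z$ satisfies $G(Z)-\alpha|Z|/(3\eta)\ge\alpha s/2$. This set has $G(Z)\ge\alpha s/2$ and $|Z|\le9\eta s/\alpha$.

Append $Z{\uparrow}$. Since $e^t-1\le t+t^2$ for $|t|\le1$, inequality (3) bounds the change in $\Psi$ by
$$-\frac\alpha8G(Z)+\frac{\alpha^2}{64}x(B)\le-\frac{\alpha^2s}{32}.$$

In both cases $\Psi$ falls by at least $\alpha^2s/32$. The process therefore stops within $32\Lambda/\alpha^2$ instructions. □

*Example 1:* Split the users into groups, and let $f(S)$ be the largest number of members of $S$ in one group. For $Z=\{j\}$, the vector $(D_i(Z))_i$ is the indicator of the group of $j$. Naming one user thus promotes a whole group. Any member of the group would serve, whether available or not, which leaves room to choose the program privately.

### 3.2 The PLS Algorithm

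Write a program as a word over $[m]\cup\{\uparrow,\downarrow\}$, listing each set $Z$ in increasing order, and let $|\omega|$ be the length of this word. On the programs with at most $32\Lambda/\alpha^2$ instructions, let $\mu(\omega)$ be proportional to $(2m+4)^{-|\omega|}$. These weights sum to at most 2, so
$$\mu(\omega)\ge\tfrac12e^{-\Lambda|\omega|}.\tag{4}$$

The Private Lottery Simulation (PLS) algorithm applies the exponential mechanism to programs. Its score rewards value and penalizes putting much more than a target mass $k$ on $B$.

> **Algorithm 1: The PLS algorithm**
>
> **Input:** $f$, $B$, $k\ge1$, and $\alpha,\epsilon\in(0,1]$
>
> 1. Set $\eta\leftarrow\alpha^4\epsilon/(1728\Lambda^2)$.
> 2. Define $q(\omega)=F(\eta x_B^\omega)/\eta-2\,(x^\omega(B)-2k)_+$.
> 3. Select $\omega$ with probability proportional to $\mu(\omega)e^{\epsilon q(\omega)/6}$.
> 4. **Return** $x=x^\omega$.

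**Theorem 1.** *Let $f(\emptyset)=0$ and let all marginal values of $f$ lie in $[-1,1]$. PLS is $\epsilon$-DP with respect to adding or removing one element of $B$. Moreover:*

*(a) $\mathbb P\{x(B)>6k\}\le2e^{-\epsilon k/6}$.*

*(b) For every $y\in[0,1]^m$ supported on $B$ with $y(B)\le k$,*
$$\mathbb E\,F(\eta x_B)\ge F(\eta y)-2\alpha\eta\,y(B)-1.$$

*Proof:* By (1), the score has sensitivity at most 3, which gives privacy. Let $R=\sum_\omega\mu(\omega)e^{\epsilon q(\omega)/6}$.

The empty program has $x(B)<1$, so its score is at least $-1$. Thus $R\ge e^{-\epsilon/6}/2$. A program with $x(B)>6k$ has score at most $x(B)-2(x(B)-2k)<-2k$. The total probability of such programs is at most $2e^{-\epsilon(2k-1)/6}\le2e^{-\epsilon k/6}$. This proves (a).

For (b), let $\omega^*$ be the program from Lemma 1. It pays no penalty because $s\le k$, so $q(\omega^*)\ge F(\eta y)/\eta-\alpha s$. Its length is at most $(32\Lambda/\alpha^2)(1+9\eta s/\alpha)$. By (4) and the choice of $\eta$,
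$$\frac6\epsilon\ln\frac1{\mu(\omega^*)}\le\frac6\epsilon\left(\frac{33\Lambda^2}{\alpha^2}+\frac{288\Lambda^2\eta s}{\alpha^3}\right)\le\frac1{8\eta}+\alpha s.$$
If $P$ is the distribution used in line 3, then
$$\frac\epsilon6\,\mathbb E\,q=\ln R+\mathrm{KL}(P\|\mu)\ge\ln R\ge\frac\epsilon6\,q(\omega^*)+\ln\mu(\omega^*).$$
Therefore $\mathbb E\,F(\eta x_B)\ge\eta\,\mathbb E\,q\ge F(\eta y)-2\alpha\eta s-1/8$. Part (b) follows from $s\le y(B)+1$ and $2\alpha\eta\le7/8$. □

### 3.3 The DPSP Mechanism

We now return to prices. From here on, $\eta$ is the value used by PLS with accuracy $1/4$ and privacy parameter $\epsilon/2$. Set
$$\eta=\frac{\epsilon}{884736\,\Lambda^2},\qquad J=\lceil\log_2m\rceil+1,\qquad k_0=\lceil8J/\eta\rceil,\qquad\mathcal K=\{2^jk_0:0\le j<J\}.$$

Call a set $T$ *$a$-supported* if $v(T')\ge a|T'|$ for all $T'\subseteq T$. Let $f_a(S)$ be the size of a largest $a$-supported subset of $S$. Subsets of supported sets are supported, so the marginal values of $f_a$ lie in $\{0,1\}$. Also $v(S)\ge af_a(S)$.

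Our mechanism is called Differentially Private Subadditive Pricing (DPSP). It learns a lottery from a random half of the users and makes offers to the other half.

> **Algorithm 2: The DPSP mechanism**
>
> **Input:** $\mathbf b$, $v$, $W$, and $\epsilon\in(0,1]$
>
> 1. With probability $1/2$, offer $W$ to a fixed user of value $v^*$, offer $0$ to all others, and stop.
> 2. Draw $H\subseteq[m]$ and $k\in\mathcal K$ uniformly and independently.
> 3. Using the bids as costs, set $\lambda\leftarrow\mathrm{OPT}(H)+\mathrm{Lap}(2v^*/\epsilon)$ and $a\leftarrow(\lambda)_+/(8k)$.
> 4. Set $B\leftarrow\{i\in H:b_i\le W/k\}$ and $x\leftarrow\mathrm{PLS}(f_a,B,k,1/4,\epsilon/2)$.
> 5. Independently for each $i\notin H$, set the *list price* $\hat p_i\leftarrow W/k$ with probability $\eta x_i$. Set all other list prices to $0$.
> 6. Go through the users in order. Set $p_i\leftarrow\hat p_i$ if fewer than $k$ users have accepted so far, and $p_i\leftarrow0$ otherwise.

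The next two lemmas concern lines 2–6, with the bids fixed. Let $A=\{i:b_i\le W/k\}$, so that $B=A\cap H$. Let $\mathcal N_0=\{i:b_i\le\hat p_i\}$ and $o=(k,\lambda,x)$. We first show that privacy itself keeps the lottery from overfitting to $H$.

**Lemma 2.** *Conditioned on $o$, each of $H$ and $[m]\setminus H$ stochastically dominates a set that contains every user independently with probability $1/4$.*

*Proof:* Move one user into or out of $H$. By subadditivity, $\mathrm{OPT}(H)$ changes by at most $v^*$. The set $B$ changes by at most one element. So the density of $o$ changes by a factor of at most $e^\epsilon\le e$.

Since $H$ is uniform, Bayes' rule shows that two sets differing in one user have posterior probabilities within a factor $e$. Hence, given $o$ and the membership of any other users, a user lies in $H$ with probability in $[\frac1{1+e},\frac e{1+e}]\subset[\frac14,\frac34]$. Revealing the users one at a time gives each of the two couplings. □

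**Lemma 3.** *$\mathbb P\{|\mathcal N_0|\ge k\}\le\zeta:=\frac14e^{-\Lambda^3}$. In particular, $\mathbf p=\hat{\mathbf p}$ with probability at least $1-\zeta$.*

*Proof:* Fix $k$. The event is covered by three cases.

- $x(B)>6k$. By Theorem 1(a), this has probability at most $2e^{-\epsilon k/12}$.
- $x(A)>48k$ and $x(B)\le6k$. Given such an $o$, Lemma 2 shows that $x(B)$ dominates a sum of independent $[0,1]$ variables with mean above $12k$. The Chernoff bound gives probability at most $e^{-12k/8}\le e^{-k}$.
- $x(A)\le48k$ and $|\mathcal N_0|\ge k$. Given $o$ and $H$, the size of $\mathcal N_0$ is a sum of independent indicators with mean at most $48\eta k$. The probability is at most $(48e\eta)^k\le e^{-k}$.

The total is at most $4e^{-\epsilon k_0/12}$. Since $J\ge\Lambda/2$, we have $\epsilon k_0/12\ge10^5\Lambda^3$, and the lemma follows. □

**Theorem 2.** *DPSP is universally truthful, individually rational and budget-feasible. Its list prices $\hat{\mathbf p}$ are $\epsilon$-DP, and its final prices $\mathbf p$ are $(\epsilon,e^{-\ln^3m})$-DP.*

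*Proof:* Line 1 ignores the bids and spends $W$; there we take $\hat{\mathbf p}=\mathbf p$. Otherwise, fix the coins. Users in $H$ get price $0$. The price of a user outside $H$ depends only on the bids in $H$ and the bids of earlier users. Thus no price depends on its recipient's bid. Line 6 enforces the budget.

For fixed $H$ and $k$, changing one bid changes $\mathrm{OPT}(H)$ by at most $v^*$ and $B$ by at most one element. Lines 3 and 4 are therefore each $\epsilon/2$-DP, and $\hat{\mathbf p}$ is $\epsilon$-DP. By Lemma 3, $\mathbf p$ is $(\epsilon,(1+e^\epsilon)\zeta)$-DP. Finally, $(1+e^\epsilon)\zeta\le e^{-\ln^3m}$. □

### 3.4 Analysis of the Revenue

We first show that a random price level contains a large supported set on average.

**Lemma 4.** *Suppose that $V=\mathrm{OPT}(H)\ge2k_0v^*$. There are sets $O_k\subseteq\{i\in H:c_i\le W/k\}$, for $k\in\mathcal K$, such that $O_k$ is $V/(4k)$-supported and $\sum_{k\in\mathcal K}|O_k|/k\ge1$.*

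*Proof:* Let $O$ attain $\mathrm{OPT}(H)$. Define
$$\Phi_k=\max_{T\subseteq O}\Big(v(T)-\frac V{2W}\sum_{i\in T}\max\{c_i,W/k\}\Big),$$
and let $T_k$ be a maximizer. Each user is charged at least $V/(2k)$ in this expression. For $T'\subseteq T_k$, subadditivity and optimality give
$$v(T')\ge v(T_k)-v(T_k\setminus T')\ge V|T'|/(2k).$$
So $O_k=\{i\in T_{2k}:c_i\le W/k\}$ is $V/(4k)$-supported.

Now evaluate the objective of $\Phi_k$ at $T_{2k}$. Only the users in $O_k$ are charged more than in $\Phi_{2k}$, each by at most $V/(4k)$. Hence
$$\Phi_{2k}-\Phi_k\le V|O_k|/(4k).\tag{5}$$
We have $\Phi_{k_0}=0$, because $V/(2k_0)\ge v^*$. For $K=2^Jk_0\ge2m$, the choice $T=O$ gives $\Phi_K\ge V-\frac V{2W}(W+\frac W2)=V/4$. Summing (5) over $\mathcal K$ proves the lemma. □

**Theorem 3.** *For every monotone subadditive $v$, costs in $(0,W]$ and $\epsilon\in(0,1]$, DPSP has ratio $O(\epsilon^{-1}\log^3m)$.*

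*Proof:* Let $U$ be the expectation of $v(\mathcal N_0)$ in lines 2–6. Line 1 earns $v^*$. By Lemma 3, line 6 loses at most $\zeta mv^*\le v^*/2$ in expectation. Therefore
$$\mathbb E\,v(\mathcal N)\ge v^*/4+U/2.\tag{6}$$
If $\mathrm{OPT}\le4k_0v^*$, we are done, since $k_0=O(\epsilon^{-1}\log^3m)$. Assume otherwise.

Let $F$ be the extension of $f_a$, and condition on $o$. By Lemma 2, $\mathcal N_0$ dominates a set drawn from $\eta x_A/4$. Split a set drawn from $\eta x_A$ into four random parts. Each part has the law $\eta x_A/4$, so subadditivity gives
$$\mathbb E[v(\mathcal N_0)\mid o]\ge\tfrac14\,\mathbb E_{Z\sim\eta x_A}v(Z)\ge\tfrac14\,aF(\eta x_A).$$
Since $f_a$ is monotone and $B\subseteq A$, it follows that
$$U\ge\tfrac14\,\mathbb E[aF(\eta x_B)].\tag{7}$$

We have $\mathrm{OPT}(H)+\mathrm{OPT}([m]\setminus H)\ge\mathrm{OPT}$. By symmetry, $V=\mathrm{OPT}(H)\ge\mathrm{OPT}/2\ge2k_0v^*$ with probability at least $1/2$. For such $H$,
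$$\mathbb P\{|\lambda-V|>V/2\}=e^{-\epsilon V/(4v^*)}\le1/2.$$
Fix $H$ and $\lambda$ with $V\ge\mathrm{OPT}/2$ and $|\lambda-V|\le V/2$. This event has probability at least $1/4$ and is independent of $k$.

For every $k$ we now have $V/(16k)\le a\le V/(4k)$. The set $O_k$ from Lemma 4 is therefore an $a$-supported subset of $B$. Let $y$ be the indicator of $s_k=\min\{|O_k|,k\}$ of its members. Then $F(\eta y)=\eta s_k$, and Theorem 1(b) gives $\mathbb E\,F(\eta x_B)\ge\eta s_k/2-1$.

Lemma 4 also gives $\sum_ks_k/k\ge1$. As $F\ge0$, averaging over $k$ yields
$$\mathbb E[aF(\eta x_B)\mid H,\lambda]\ge\frac1J\sum_{k\in\mathcal K}\frac V{16k}\Big(\frac{\eta s_k}2-1\Big)\ge\frac V{16J}\Big(\frac\eta2-\frac2{k_0}\Big)\ge\frac{\eta V}{64J}.$$
By (7), $U\ge\eta\,\mathrm{OPT}/(2048J)$. The theorem follows from (6) and $J/\eta=O(\epsilon^{-1}\log^3m)$. □

## 4 Mechanism Design for the Online Model

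DPSP needs bids only from $H$, so it can run online. Toss the coin of line 1 in advance. If the mechanism does not stop there, draw $t\sim\mathrm{Bin}(m,1/2)$ and let $H$ be the first $t$ arrivals. These users bid and receive price $0$. The platform then computes the list prices and carries out line 6 in arrival order, by take-it-or-leave-it offers.

**Theorem 4.** *In the random-order model of Sec. 2.2, this mechanism has all the guarantees of Theorems 2 and 3.*

*Proof:* The set $H$ is a uniformly random subset of $[m]$, so the list prices have the same law as before. The proofs of Lemma 3 and Theorem 3 do not depend on the order used in line 6.

For each fixed order and $t$, the list prices are $\epsilon$-DP and no price depends on its recipient's bid. The order is independent of the bids, so it can be released with the list prices at no cost in privacy. Lemma 3 then gives the same $\delta$ as in Theorem 2. □

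## 5 A Lower Bound for Private Prices

**Theorem 5.** *Let $\kappa=1/2000$ and let $m$ be sufficiently large. Let $m^{-\kappa}\le\epsilon\le1$, $\delta\le1/m$ and $L=\lceil\epsilon^{-1}\ln m\rceil$. There are an XOS function $v$, a budget $W$ and a cost distribution with the following property. Every $(\epsilon,\delta)$-DP price mechanism that is given the true costs and satisfies $\mathbb E\,c(\mathcal N)\le2W$ has*
$$\mathbb E\,v(\mathcal N)=O\!\left(\frac{\epsilon\log^2L}{\log^3m}\right)\mathbb E\,\mathrm{OPT}.$$
*Moreover, all costs are at most $m^{-\kappa}W$, and $v^*\le m^{-\kappa}\,\mathbb E\,\mathrm{OPT}$.*

The condition $\mathbb E\,c(\mathcal N)\le2W$ holds if the budget is met always, in expectation, or with probability $1-1/m$.

The instance creates three separate losses.

- Privacy hides groups of about $\epsilon^{-1}\log m$ cheap users, so the mechanism finds only isolated ones.
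- Isolated users are rarely compatible with each other, which loses a factor $\log m/\log L$.
- A code prevents the mechanism from collecting revenue at many scales of value, which loses the same factor again. This use of codes follows an idea of Rubinstein and Singla [9].

### 5.1 The Hard Instance

**Parameters.** Let $Q$ be the power of two in $[L^{10},2L^{10})$. Let $d$ be the largest integer with $Q^{100d}\le m$. Put
$$M=Q^{10d},\qquad g=\Big\lfloor\frac{\ln M}{20\epsilon}\Big\rfloor,\qquad W=d.$$
For large $m$, the number $L$ is large as well, and
$$1\le d,g\le L,\qquad M^{10}\le m\le M^{20},\qquad e^{\epsilon g}\le M^{0.05},\qquad M^{0.1}\ge Q\ge L^{10}.\tag{8}$$

**Users.** There are $d$ *levels*. Level $j$ has $n_j=Q^{d+j}\le M^{0.2}$ *positions*, which are distinct elements of the field $\mathbb F_M$. For each position $z$ and each $\sigma\in\mathbb F_M$ there is a *block* $(j,z,\sigma)$. A block has $M$ *sites*, labelled by the vectors of $\mathbb F_Q^{10d}$. A site has $g$ users.

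Each user of level $j$ has weight $1/(gdn_j)$. We write $w_i$ for the weight of user $i$, and $w_\Gamma$ for the weight of one user in block $\Gamma$. There are at most $M^2$ blocks and at most $M^3$ users. We pad to $m$ with users of no value and fixed tiny cost, and ignore them.

**Revenue.** A *plan* chooses, for every level and position, an ordered $d$-tuple of distinct vectors of $\mathbb F_Q^{10d}$ that are pairwise orthogonal under the standard dot product. Its *history before level $j$* is its restriction to the levels below $j$.

Such a history lists at most $2dn_j/Q$ vectors. Identify vectors with elements of $\mathbb F_M$ by a fixed bijection, and use the list as the coefficients of a polynomial $P$. For $j=1$, take $P=0$. The *track* of the history consists of the $n_j$ blocks $(j,z,P(z))$. Distinct histories before level $j$ give distinct polynomials, so
$$\text{their tracks share at most }2dn_j/Q\text{ blocks.}\tag{9}$$

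A plan thus has one track at each level. In each block of these tracks, take the $d$ sites named by the plan's tuple for that position. The users of all these sites form the plan's *team*, which has weight 1 at each level. Define the XOS function
$$v(T)=\max_{\text{plans}}\,w(T\cap\text{team}).$$

**Costs.** Independently, each site is

- *heavy* with probability $h=M^{-0.8}$, in which case all its users are cheap;
- *light* with probability $\ell=M^{-0.6}$, in which case one uniformly chosen user is cheap;
- *empty* otherwise, in which case no user is cheap.

A cheap user $i$ costs $w_i$, and any other user costs $L^7w_i$. All costs are at most $Q^{-d}\le m^{-1/200}$, and $v^*\le Q^{-d-1}$. With the next lemma, this proves the last sentence of Theorem 5.

**Lemma 5.** $\mathbb E\,\mathrm{OPT}\ge d/2$.

*Proof:* Fix a block and a tuple of fewer than $d$ vectors. At least $Q^{9d+1}-d\ge M^{0.9}$ other vectors are orthogonal to the whole tuple. The probability that none of them labels a heavy site is at most $e^{-M^{0.1}}$. There are at most $M^{d+2}$ choices of block and tuple, and $M^{d+2}e^{-M^{0.1}}\le1/2$ by (8).

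So with probability at least $1/2$, greedy selection finds $d$ pairwise orthogonal heavy sites in every block. We can then build a plan, level by level, whose whole team is cheap. This team has cost $d=W$ and revenue $d$. □

### 5.2 What Private Prices Can Find

Fix a mechanism as in Theorem 5. Let $S=\{i:p_i\ge w_i\}$ be the set of users who would win if they were cheap. This set is $(\epsilon,\delta)$-DP. Let $C$ be the set of cheap users in $S$, that is, the cheap winners. The budget condition gives
$$\mathbb E\,w(C)\le2d,\qquad\mathbb E\,w(\mathcal N\setminus C)\le2d/L^7.\tag{10}$$

We apply group privacy to at most $2g$ users at a time. By (8), its additive term is then at most $2gM^{0.1}\delta\le M^{-9}$.

**Lemma 6.** *Fix one or two sites, and an assignment $\chi$ of costs to their users that has positive probability and makes $t$ of them cheap. If an event $\mathcal E$ is determined by $S$ and the costs at the other sites, then*
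$$\mathbb P\{\mathcal E\mid\chi\}\le2e^{\epsilon t}\,\mathbb P\{\mathcal E\}+M^{-9}.$$

*Proof:* The other sites are independent of the chosen ones. Group privacy therefore gives
$$\mathbb P\{\mathcal E\mid\chi\}\le e^{\epsilon t}\,\mathbb P\{\mathcal E\mid\text{the chosen sites are empty}\}+M^{-9}.$$
The chosen sites are empty with probability at least $1/2$. □

The next lemma gives the first loss.

**Lemma 7.** *We have $\mathbb E\,w(S)\le19L^2/\ell$. The expected weight of the winners at heavy sites is $O(L^{-2})$.*

*Proof:* Let $\pi_i$ be the probability that $i\in S$, given that $i$ is the only cheap user of her site. An empty or light state differs from this state in at most two costs. The heavy state differs in at most $g$. Group privacy gives
$$\mathbb P\{i\in S\}\le(e^2+hM^{0.05})\pi_i+M^{-9}\le9\pi_i+M^{-9}.$$
Also $\mathbb P\{i\in C\}\ge(\ell/g)\pi_i$. By (10), $\mathbb E\,w(S)\le18gd/\ell+M^{-6}\le19L^2/\ell$.

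By Lemma 6 with $t=g$, the expected weight of the winners at heavy sites is at most
$$2hM^{0.05}\,\mathbb E\,w(S)+M^{-6}\le38L^2M^{-0.15}+M^{-6}=O(L^{-2}).\qquad\square$$

For the second loss, let $S_\Gamma$ be the set of sites of block $\Gamma$ that contain a user of $S$. Let $r_\Gamma$ be the largest size, capped at $d$, of a set of pairwise orthogonal light sites in $S_\Gamma$. Put $X_\Gamma=(r_\Gamma-1)_+$.

**Lemma 8.** $\mathbb E\sum_\Gamma w_\Gamma X_\Gamma=O(L^{-2})$.

*Proof:* We use the standard bound that, for $T\subseteq\mathbb F_Q^{10d}$,
$$|\{(u,u')\in T^2:u\cdot u'=0\}|\le|T|^2/Q+\sqrt M\,|T|.\tag{11}$$
To see it, write the indicator of $u\cdot u'=0$ as $Q^{-1}\sum_{t\in\mathbb F_Q}\psi(t\,u\cdot u')$, where $\psi$ is a nontrivial additive character. The term $t=0$ contributes $|T|^2/Q$. For $t\ne0$, the matrix $(\psi(t\,u\cdot u'))_{u,u'}$ has orthogonal rows and operator norm $\sqrt M$.

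Call $\Gamma$ *small* if $\ell|S_\Gamma|\le L^5$. Since $X_\Gamma\le d\le L$, Markov's inequality gives
$$\mathbb E[X_\Gamma\mathbf 1\{\Gamma\text{ is not small}\}]\le L^{-4}\,\mathbb E[\ell|S_\Gamma|].$$

Next, $X_\Gamma$ is at most the number of ordered pairs of distinct orthogonal light sites in $S_\Gamma$. For each pair of distinct orthogonal sites, apply Lemma 6 with $t=2$ to the event that $\Gamma$ is small and both sites lie in $S_\Gamma$. Summing over the pairs, and using $2e^2\le15$ and (11), we get
$$\mathbb E[X_\Gamma\mathbf 1\{\Gamma\text{ is small}\}]\le15\Big(\frac{L^5}Q+\ell\sqrt M\Big)\mathbb E[\ell|S_\Gamma|]+M^{-7}.$$

By (8), the two bounds add up to $\mathbb E X_\Gamma\le31L^{-4}\,\mathbb E[\ell|S_\Gamma|]+M^{-7}$. Finally, $\sum_\Gamma w_\Gamma|S_\Gamma|\le w(S)$, so Lemma 7 completes the proof. □

For the third loss, call a block *active* if it contains a user of $C$. Call level $j$ *crowded* if it has more than $L^6n_j$ active blocks.

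If level $j$ is not crowded, let $\mathcal L_j$ be the set of histories before level $j$ whose tracks contain more than $n_j/d$ active blocks. Otherwise let $\mathcal L_j=\emptyset$. A history before level $j$ determines the team at all levels below $j$. Let $T_j$ be the union of these partial teams over $\mathcal L_j$. Let $Y_j$ be the weight of the cheap users of $T_j$ who are at light sites.

**Lemma 9.** $\mathbb E\sum_jY_j=O(L^{-2})$.

*Proof:* We claim that $|\mathcal L_j|<2L^7$. Otherwise, take $r=2L^7$ of its histories. By (9) and inclusion–exclusion, the number of active blocks on their tracks is at least
$$\frac{rn_j}d-\frac{r^2}2\cdot\frac{2dn_j}Q\ge(2L^6-4L^5)\,n_j>L^6n_j.$$
Level $j$ would then be crowded, a contradiction. Each partial team has weight at most $d$, so $w(T_j)\le2L^8$.

The set $T_j$ is determined by $S$ and the costs at level $j$, and its users belong to lower levels. A user is the cheap user of a light site with probability $\ell/g\le\ell$. Lemma 6 with $t=1$, applied to the events $\{i\in T_j\}$, gives
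$$\mathbb E\,Y_j\le6\ell\,\mathbb E\,w(T_j)+M^{-6}\le12\ell L^8+M^{-6}.$$
Sum over the $d\le L$ levels and use $\ell\le L^{-60}$. □

### 5.3 Proof of Theorem 5

If some level is crowded, then $w(C)>L^6/(gd)\ge L^4$. By (10), this has probability at most $2d/L^4$. Since $v\le d$, this event contributes $O(L^{-2})$ to the expected revenue. By (10) and Lemma 7, the winners who are not cheap and the winners at heavy sites also contribute $O(L^{-2})$.

It remains to bound the weight of the cheap winners at light sites within one team, when no level is crowded. Fix any plan. Let $j$ be the highest level at which its track has more than $n_j/d$ active blocks, with $j=0$ if there is none.

- If $j\ge1$, the plan's history before level $j$ lies in $\mathcal L_j$. The levels below $j$ therefore contribute at most $Y_j$.
- At the remaining levels, an active block $\Gamma$ on the plan's track contributes at most $w_\Gamma(1+X_\Gamma)$. Other blocks contribute nothing.
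- The sum of $w_\Gamma$ over these active blocks is at most $1/(gd)$ at level $j$. It is at most $1/(gd^2)$ at each higher level.

The total is at most
$$\frac2{gd}+\sum_\Gamma w_\Gamma X_\Gamma+\sum_{j'}Y_{j'},$$
and this bound does not depend on the plan. Since $L^{-2}\le1/(gd)$, Lemmas 8 and 9 give $\mathbb E\,v(\mathcal N)=O(1/(gd))$.

By Lemma 5, $\mathbb E\,v(\mathcal N)=O(1/(gd^2))\,\mathbb E\,\mathrm{OPT}$. Finally, (8) gives $g=\Omega(\epsilon^{-1}\log m)$ and $d=\Omega(\log m/\log L)$. □

*Remark:* The proof uses only that $S$ is private, that the cheap winners are the cheap members of $S$, and that (10) holds. It therefore applies to every billboard mechanism, in which each user's outcome depends only on a differentially private public signal and her own cost. Signals richer than prices do not help.

## 6 Related Work

Budget-feasible mechanisms were introduced by Singer [2]. Dobzinski, Papadimitriou and Singer [10] gave an $O(\log^2m)$ ratio for subadditive functions. Bei, Chen, Gravin and Lu [3] gave a constant ratio for XOS functions and showed that one exists for subadditive functions. Neogi, Pashkovich and Swamy [11] obtained $O(\log\log m)$ in polynomial time with demand queries. Charalampopoulos, Fotakis and Tolias [12] proved a logarithmic lower bound for online XOS procurement. None of these results concerns privacy. We borrow random sampling and the best-single-user branch from this literature. Lemma 4 is a budgeted form of the uniform supporting prices used by Dobzinski [13].

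The closest private model is that of Han *et al.* [1]. Their offline mechanism is approximately truthful, and for identical task values it earns half the optimum up to an additive term. Jin *et al.* [14] protect bids while minimizing total payment, without a budget. Private submodular maximization [15], including the recent knapsack results of Zadicario and Milo [16], protects the records that define the objective. In our problem the objective is public, and the protected individuals are the elements being selected.

Joint DP is due to Kearns, Pai, Roth and Ullman [17], and the billboard model to Hsu *et al.* [4]. The allocation algorithms in [4]–[6] are nearly optimal when supply is large. Cummings *et al.* [18] showed that a short coordinating message can be made private by the exponential mechanism, in the spirit of Blum, Ligett and Roth [19]. They found such messages for separable convex programs, routing games and stable matchings. Theorem 1 follows their principle. Its new ingredient is a short message for an arbitrary set function with bounded marginal values.

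The potential argument in Lemma 1 is of the boosting type used in [20], [21]. Describing a large set through a few of its elements is also the idea behind the Kleitman–Winston method [22]. Lemma 2 uses the observation of McGregor *et al.* [23] that random input bits remain unpredictable given a private output.

Rubinstein and Singla [9] used error-correcting codes to make low-value choices determine high-value ones, and obtained nearly $\log^2m$ lower bounds for prophet inequalities and stochastic probing. Zhang [24] sharpened the prophet bound. Our tracks adapt this idea. We combine it with hidden groups and orthogonality constraints, and apply it to a mechanism that sees all costs and is limited only by privacy and the budget.

## 7 Conclusion and Discussions

For public monotone subadditive revenue and costs at most the budget, private prices can be truthful and budget-feasible with ratio $O(\epsilon^{-1}\log^3m)$. In the parameter range of Theorem 5, this is optimal up to a factor $O(\log^2(\epsilon^{-1}\log m))$. The lower bound does not use truthfulness, so truthfulness costs at most this remaining factor in the worst case.

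Three questions remain. The first is to close that gap. The second is efficiency: our mechanism takes exponential time and has large constants, and we do not know whether polynomially many demand queries suffice. The third concerns jointly private mechanisms outside the billboard model, to which Theorem 5 does not apply.
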